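\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Conformal Validity for Any Data Distribution\\ (and How to Prove It Without Conditioning)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning systems that choose their own data violate the exchangeability on which standard conformal prediction rests. \citet{prinster} showed that a weighted form of conformal prediction nevertheless has valid coverage under any joint density. The proofs of this theorem known to us condition on the unordered data, identify the resulting conditional law, and then use auxiliary facts about quantiles or $p$-values. We give a proof that does none of these things. Among the orderings of a dataset on which the prediction set misses, take one with the lowest test score. The definition of the set, read at that one ordering, gives a deterministic inequality whose integral is the theorem. The proof takes two short paragraphs, invokes no lemma, and needs no special treatment of ties.
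\end{abstract}

\section{Introduction}
\label{sec:intro}

A prediction is easier to act on when it comes with a reliable statement of its uncertainty. Such statements are hard to obtain in active learning and black-box optimization, where earlier observations determine which point is observed next. The data in these settings are neither independent nor identically distributed.

Conformal prediction (CP) \citep{vovk} turns any predictor into a prediction set with finite-sample coverage when the data are exchangeable. \citet{tibshirani19} extended it to covariate shift by weighting the calibration points, and \citet{fannjiang} allowed one round of feedback. \citet[Theorem 4.1]{prinster} then removed all structural assumptions. Coverage holds for \emph{any} joint density, provided each point is weighted by the total density of the orderings that put it last.

This paper concerns the proof of that theorem. The usual approach interprets the weights as conditional probabilities given the unordered data. This is a good way to discover the weights, but it is not needed to show that they work. Our contributions are as follows:
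\begin{itemize}
\item We prove the theorem directly from the definition of the prediction set, by choosing a minimum from a finite set and then integrating. The proof uses no conditional distribution, tie-breaking, quantile lemma, or second threshold.
\item We check that nothing is lost. The argument covers continuous, discrete, mixed and singular distributions, deleted and split CP, and coverage given the unordered data. It also yields the guarantee for multistep feedback covariate shift.
\end{itemize}

\section{Background}
\label{sec:background}

The data are $Z=(Z_1,\dots,Z_{n+1})$, where $Z_i=(X_i,Y_i)\in\mathcal Z=\mathbb R^d\times\mathbb R$ and the label $Y_{n+1}$ is to be predicted. Lower case $z$ denotes a fixed sequence in $\mathcal Z^{n+1}$, and $[z]$ denotes the bag (multiset) of its entries. The letter $\sigma$ ranges over all permutations of $\{1,\dots,n+1\}$, and we call $z_\sigma=(z_{\sigma(1)},\dots,z_{\sigma(n+1)})$ a \emph{reordering} of $z$.

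\subsection{Standard Conformal Prediction}

A real-valued measurable score function $\mathcal S$ compares a point with a bag. It gives the entries of $z$ the scores $v_i(z)=\mathcal S(z_i,[z])$, the last of which is the \emph{test score}. Reordering does not change the bag, so
\begin{equation}
v_{n+1}(z_\sigma)=v_{\sigma(n+1)}(z).
\label{eq:score}
\end{equation}
For $\beta\in(0,1)$ and a finitely supported probability measure $\mu$ on $(-\infty,\infty]$, the quantile $Q_\beta(\mu)$ is the least $t\in(-\infty,\infty]$ with $\mu((-\infty,t])\ge\beta$. We write $\delta_t$ for the point mass at $t$.

Standard CP appends a candidate $(x,y)$ to the $n$ observed points. It accepts $y$ when the test score of the resulting sequence is at most the $(1-\alpha)$-quantile of $v_1,\dots,v_n,\infty$, weighted equally.

\subsection{Weighted Conformal Prediction for an Arbitrary Joint Density}

Let $Z$ have a density $f:\mathcal Z^{n+1}\to[0,\infty)$ with respect to a base measure $\nu$ that is \emph{permutation invariant}:
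\begin{equation}
\int g(z_\sigma)\,d\nu(z)=\int g(z)\,d\nu(z)
\qquad\text{for every $\sigma$ and every measurable $g\ge0$.}
\label{eq:invariance}
\end{equation}
Lebesgue measure, counting measure, and the $(n+1)$-fold product of any $\sigma$-finite measure on $\mathcal Z$ all qualify. The condition places no restriction on the law of $Z$ (Remark \ref{rem:base}).

\citet{prinster} use the weights and threshold\footnote{They write $\mathbb P_{n+1}\{z_i\mid E_z\}$ for the ratio $w_i(z)$. Where its denominator vanishes, set $w_i(z)=1/(n+1)$. This choice does not affect coverage, since $f(Z)>0$ almost surely. The threshold is measurable because, for real $t$, we have $q\le t$ exactly when $\sum_{i\le n}w_i\mathbf 1\{v_i\le t\}\ge1-\alpha$.}
\begin{equation}
w_i(z)=\frac{\sum_{\sigma:\,\sigma(n+1)=i}f(z_\sigma)}{\sum_\sigma f(z_\sigma)},
\qquad
q(z)=Q_{1-\alpha}\Big(\sum_{i=1}^n w_i(z)\,\delta_{v_i(z)}+w_{n+1}(z)\,\delta_\infty\Big).
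\label{eq:weights}
\end{equation}
With $Z^{(x,y)}=(Z_1,\dots,Z_n,(x,y))$, their prediction set is
\begin{equation}
\widehat{\mathcal C}_n(x)=\big\{y\in\mathbb R:\ v_{n+1}\big(Z^{(x,y)}\big)\le q\big(Z^{(x,y)}\big)\big\}.
\label{eq:set}
\end{equation}

\section{Related Work}
\label{sec:related}

\textbf{Proofs of the General Guarantee}\quad
The proof of \citet{prinster} follows the analysis of \citet{tibshirani19}, in which they note that the general result is implicit. It conditions on the bag, derives a quantile lemma, and then moves the test point's mass to $\infty$. It is written for almost surely distinct scores, with random tie-breaking indicated for the general case. \citet[Section 7.5]{book} also begin from the conditional distribution given the unordered data. \citet{unifying} recover the theorem within a framework built on conditional laws given partial information. They use the validity of a conditional $p$-value, together with a lemma that converts $p$-values to quantiles. \citet{nair} apply Bayes' rule to obtain related weighted randomization tests for discrete, adaptively collected data.

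\medskip\noindent
\textbf{Permutation Tests and Weighted Ranks}\quad
Both devices in our proof come from this literature. Summing a test over a group and then integrating is the classical proof that permutation tests are valid \citep{hoeffding}; see \citet{lens} for the link between such tests and exchangeable CP. We apply it to the base measure, since the law of the data has no symmetry.

The closest precedent is the work of \citet{harrison} on importance-sampling $p$-values, where one observation comes from a target distribution and the others are independent draws from a proposal. It contains the deterministic inequality
\[
\sum_k a_k\,\mathbf 1\Big\{\sum_i a_i\mathbf 1\{t_i\ge t_k\}\le\alpha\Big\}\le\alpha
\qquad(a_i\ge0,\ \alpha\ge0,\ t_i\in\mathbb R).
\]
\citet{ramdas} combine this inequality with invariance to validate generalized permutation tests for exchangeable data, and \citet{beyond} use a similar bound for CP with fixed weights. The inequality is usually proved by picking an extreme rejected index. We do not invoke it, but our first step adapts that idea to reorderings of the data.

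\section{Theory Contributions}
\label{sec:theory}

\subsection{The Role of the Lowest-Scoring Miss}

\textbf{Informal Statement of the Key Insight}\quad
Give each ordering of a fixed dataset its density as a mass. Call an ordering a \emph{miss} if the prediction set built from its first $n$ points excludes its last label. By the definition of the set, a miss occurs only when the orderings with a strictly lower test score hold a fraction at least $1-\alpha$ of the mass. Now look at a miss with the lowest test score. None of the orderings below it is a miss, so a fraction at least $1-\alpha$ of the mass is covered.

\subsection{A Direct Proof of the General Guarantee}

\textbf{Main Formal Result}\quad
The following is Theorem 4.1 of \citet{prinster}, including its extension to general base measures. Ties among the scores or the data points are allowed.

\begin{theorem}
\label{thm:main}
Let $Z$ have any density $f$ with respect to a permutation-invariant measure $\nu$. For every measurable score function $\mathcal S$ and every $\alpha\in(0,1)$, the set in Eq.~\eqref{eq:set} satisfies
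\[
\mathbb P\big\{Y_{n+1}\in\widehat{\mathcal C}_n(X_{n+1})\big\}\ge1-\alpha.
\]
\end{theorem}

\begin{proof}
The coverage event is $\{Z\in A\}$, where $A=\{z:v_{n+1}(z)\le q(z)\}$. We show that, for every $z$,
\begin{equation}
\sum_\sigma f(z_\sigma)\mathbf 1_A(z_\sigma)\ \ge\ (1-\alpha)\sum_\sigma f(z_\sigma),
\label{eq:key}
\end{equation}
and then integrate.
\begin{enumerate}
\item \emph{Take the lowest-scoring miss:} If every $z_\sigma$ lies in $A$, then Eq.~\eqref{eq:key} is clear. Otherwise, since reordering $z$ changes neither side, we may assume that $z\notin A$ and that $z$ has the least test score among its reorderings outside $A$. Let $I=\{i\le n:v_i(z)\le q(z)\}$. If $\sigma(n+1)\in I$, then Eq.~\eqref{eq:score} gives $v_{n+1}(z_\sigma)\le q(z)<v_{n+1}(z)$, so $z_\sigma\in A$ by minimality. The left side of Eq.~\eqref{eq:key} is therefore at least
\[
\sum_{\sigma:\,\sigma(n+1)\in I}f(z_\sigma)=\Big(\sum_{i\in I}w_i(z)\Big)\sum_\sigma f(z_\sigma),
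\]
and $\sum_{i\in I}w_i(z)\ge1-\alpha$ by the definition of the quantile $q(z)$, which is finite because $z\notin A$.

\item \emph{Integrate against $\nu$:} By Eq.~\eqref{eq:invariance}, each $f(z_\sigma)\mathbf 1_A(z_\sigma)$ integrates to $\mathbb P\{Z\in A\}$, and each $f(z_\sigma)$ integrates to $1$. So Eq.~\eqref{eq:key} gives $(n+1)!\,\mathbb P\{Z\in A\}\ge(1-\alpha)(n+1)!$. \qedhere
\end{enumerate}
\end{proof}

The remarks below describe the scope of the result. Their details are in Appendix \ref{app:details}, on which the proof above does not depend.

\begin{remark}
\label{rem:base}
Every joint distribution, singular or not, has a density with respect to some permutation-invariant measure. Invariance of $\nu$ is implicit in the original theorem, which would be false if $\nu$ could be any measure on $\mathcal Z^{n+1}$.
\end{remark}

\begin{remark}
\label{rem:variants}
The same proof applies to deleted full CP and to split CP. It also gives coverage conditional on the bag, which is the intermediate conclusion of the earlier proofs.
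\end{remark}

\noindent
\textbf{Benefits and Limitations of the Direct Proof}\quad
Three parts of the original argument have been removed.
\begin{enumerate}
\item \emph{The conditional law.} For continuous data each bag has probability zero, so the claim that the $w_i$ are conditional probabilities needs its own proof. The standard verification tests the claim against symmetric functions, using the change of variables in our Step 2. Here that change of variables finishes the theorem, and the claim is never needed.
\item \emph{The second threshold.} A conditional argument needs a threshold determined by the bag. The threshold $q$ is not one, because $\delta_\infty$ singles out the last point. One therefore puts the test score back in place of $\infty$, proves coverage for that threshold by a quantile or $p$-value lemma, and compares it with $q$. Our Step 1 unpacks $q$ at a single ordering, so it works with $q$ itself.
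\item \emph{Tie-breaking.} The identity $\mathbb P\{Z_{n+1}=z_i\mid[Z]=[z]\}=w_i(z)$ can fail when entries repeat. For $n=1$ and $z_1=z_2$, its two sides are $1$ and $1/2$. Our proof never has to recover an index from a value, so ties play no part in it.
\end{enumerate}
The framework of \citet{unifying} already accommodates ties, but it retains the conditional law and a threshold determined by the conditioning information.

One could also avoid conditioning by assembling a proof from Harrison's inequality. Before integrating, that route must prove the inequality, rewrite a miss as a bound on a $p$-value, and check that the weights are permuted along with the data. Step 1 replaces these three tasks with one choice of ordering. The saving over that route is smaller than the saving over the conditional proofs. We claim no novelty for the theorem or for either device separately, only for their combination into this proof.

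\subsection{Validity Under Multistep Feedback Covariate Shift}

We finish with the main application in \citet{prinster}, indexing all the calibration and test points by $1,\dots,n+1$. Fix $\sigma$-finite measures on the feature and label spaces. Suppose that, with respect to these measures, $X_j$ has density $p_j(x\mid z_1,\dots,z_{j-1})$ given the past. Suppose also that, given the past and $X_j=x$, the label $Y_j$ has a density $p(y\mid x)$ that depends on neither $j$ nor the past.

\begin{corollary}[\citealp{prinster}]
In this setting, the set in Eq.~\eqref{eq:set} has coverage at least $1-\alpha$ when its weights are computed with $g(z)=\prod_j p_j(x_j\mid z_1,\dots,z_{j-1})$ in place of $f$.
\end{corollary}

\begin{proof}
The joint density is $f=gh$, where $h(z)=\prod_j p(y_j\mid x_j)$ is unchanged by reordering. Wherever $f(z)>0$, the factor $h(z)$ is positive and cancels from the weights in Eq.~\eqref{eq:weights}. Since $f(Z)>0$ almost surely, Theorem \ref{thm:main} applies.
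\end{proof}

\section{Discussion}

We have obtained the general conformal guarantee as the integral of one inequality between finite sums. The proof uses two symmetries, once each: that of the score function in Step 1 and that of the base measure in Step 2. Of the density it uses only that it is nonnegative and integrates to one, which explains why no form of exchangeability is required. The space $\mathbb R^d\times\mathbb R$ could equally be any product of measurable spaces.

The practical obstacles identified by \citet{prinster} remain. The exact weights require knowledge of $f$ up to a symmetric factor, and in general a sum over $(n+1)!$ orderings. Like the original theorem, our result does not cover their truncated approximations to these weights.

\appendix

\section{Additional Details for the Main Result}
\label{app:details}

\subsection{Details for Remark \ref{rem:base}}

Let $Z$ have any law, and put $\nu(E)=\sum_\sigma\mathbb P\{Z_\sigma\in E\}$. This measure is finite and permutation invariant, and $\mathbb P\{Z\in E\}\le\nu(E)$ for every measurable $E$. The Radon--Nikodym theorem therefore supplies a density $f$ to which Theorem \ref{thm:main} applies.

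To see that invariance cannot be dropped, take $n=1$, $\alpha=1/2$, a common constant feature, and the score $\mathcal S((x,y),\cdot)=y$. Let $(Y_1,Y_2)$ equal $(0,1)$ with probability $0.9$ and $(1,0)$ with probability $0.1$. If $\nu$ is the law of $Z$ itself, then $f\equiv1$ is a density and both weights equal $1/2$. Hence $q(Z)=Y_1$, and the coverage is $\mathbb P\{Y_2\le Y_1\}=0.1<1-\alpha$.

\subsection{Details for Remark \ref{rem:variants}}

\textbf{Deleted Full CP}\quad
Here $v_i(z)$ scores $z_i$ against the bag $[z]$ with one copy of $z_i$ removed. This is still a function of $z_i$ and $[z]$, so Theorem \ref{thm:main} applies as stated.

\medskip\noindent
\textbf{Split CP}\quad
Here the scores are $\mathcal S(z_i,D)$ for a separate training set $D$. Suppose that $(D,Z)$ has density $f(u,z)$ with respect to $\lambda\otimes\nu$, where both measures are $\sigma$-finite, and compute the weights from $f(D,\cdot)$. Step 1 does not require $f$ to integrate to one, so Eq.~\eqref{eq:key} holds for each fixed value $u$ of $D$. Integrating over $z$ and then over $u$ gives coverage at least $1-\alpha$. An independent training set is the case in which $\lambda$ is the law of $D$ and $f(u,z)=f(z)$.

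\medskip\noindent
\textbf{Coverage Given the Bag}\quad
Let $E\subseteq\mathcal Z^{n+1}$ be measurable and closed under reordering. Multiplying Eq.~\eqref{eq:key} by $\mathbf 1_E(z)=\mathbf 1_E(z_\sigma)$ before integrating gives
\[
\mathbb P\{Z\in A\cap E\}\ge(1-\alpha)\,\mathbb P\{Z\in E\}.
\]
The events $\{Z\in E\}$ form the $\sigma$-field of the bag, so $\mathbb P\{Z\in A\mid[Z]\}\ge1-\alpha$ almost surely.

\end{document}
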